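# DOES SCALE STILL TRADE FOR TIME WHEN FEATURES ARE LEARNED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does scale-time equivalence survive feature learning? A model trained in a random $p$-dimensional subspace of a $P$-parameter model is known to follow a $p$-independent trajectory at speed $p$, provided its function depends on the parameters through one fixed linear projection. We remove this hypothesis. The function-relevant directions may rotate during training, and we ask only that their effective number be at most $d$ at each point separately. We prove that the scale-$p$ model at time $t$ matches the full nonlinear model at time $pt$, with error $O(\sqrt{d\log^3P/p})$ for fixed $pt$. The error grows exponentially only at the rate of the most negative curvature of the loss, and the bound extends to minibatch SGD. Lower bounds show that the rate $\sqrt{d/p}$ and the exponential rate are optimal, and that some power of $\log P$ is necessary. For smooth deep networks of width $m$ with spectrally bounded initialization, equivalence holds once $p\gg m\log^3m$, roughly the square root of the parameter count.

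## 1 INTRODUCTION

*Scale-time equivalence* is the statement that model size $p$ and training time $t$ affect the learned function mainly through their product. Boopathy & Fiete (2024) and Anonymous (2026, Theorem 3.1) prove it in a random subspace model whose function depends on the parameters $\beta$ only through $\alpha=K\beta$, for a fixed matrix $K$. Their bound has the form
$$\|\alpha_t-A_{pt}\|\lesssim \frac{C_K}{\sqrt{p\epsilon}}\,(e^{s}-1).\tag{1}$$
Here $A$ is a $p$-independent trajectory, $s\propto pt$ measures training progress, $\epsilon$ is the failure probability, and $C_K\ge\|K\|_F^2/\|K\|^2$.

A fixed $K$ prevents training from changing which directions matter. Taking $K=I$ formally allows such changes, but then $C_K\ge P$ and the prefactor in (1) exceeds $\sqrt P$. Anonymous (2026) names a time-varying $K$ as the main theoretical problem left open.

**Theory.** We solve this problem under pointwise derivative bounds (Theorem 3.1). The earlier proof concentrates the matrix $KRR^\top K^\top$, where $R$ spans the subspace. That argument does not extend, because a moving $K$ depends on $R$. Nor can we compare parameters directly: the subspace model moves about $\sqrt{P/p}$ times farther than the full model. We show that the gradient and the outputs are almost blind to this excess motion.

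**Limits.** Two constructions show which features of the bound are forced (Section 3.3). One exhibits an obstruction absent for fixed $K$: even when $d=1$, one cannot let $P\to\infty$ at fixed $p$. Table 1 lists the results.

Table 1: **Status of the claims.**

| Claim | Status | Where |
|---|---|---|
| Scale-time equivalence with a moving $K$, at rate $\sqrt{d\log^3P/p}$ | Proved | Thm. 3.1, Cor. 3.2 |
| Backward error bound with no exponential factor | Proved | Thm. 3.3 |
| Extension to minibatch SGD | Proved | Cor. 3.4 |
| The rate $\sqrt{d/p}$, the exponential rate and a power of $\log P$ are necessary | Proved | Props. 3.5–3.6 |
| Equivalence in smooth deep networks for $p\gg m\log^3m$ | Proved | Cor. 4.1 |
| The power 3 of $\log P$ is optimal | *Not claimed* | |

## 2 RELATED WORK

**Random subspace training.** Li et al. (2018) found that networks can be trained in small random subspaces. Larsen et al. (2022) and Cheng et al. (2026) study when such a subspace meets a low-loss set, which does not determine the path that training takes. Bordelon et al. (2024) and Paquette et al. (2024) describe the dynamics of sketched linear models. For nonlinear losses, the closest trajectory comparison we know is (1).

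**Pointwise curvature conditions.** Yue et al. (2023) use the nuclear norm of the Hessian as an effective dimension for zeroth-order optimization. Akiyama (2026) shows that a pointwise bound on it suffices for convergence of the two-point method, even when curvature directions rotate. These methods draw a new direction at every step, independently of the current iterate. Our subspace is drawn once. Eldan (2018) takes small Gaussian width of the set of gradients as a hypothesis in the study of large deviations. We derive an approximate form of that property from curvature bounds.

## 3 SCALE-TIME EQUIVALENCE WITH FEATURE LEARNING

### 3.1 The random subspace model with a moving projection

**Setup.** Let $3\le p\le P$ and $\beta=R\theta+\beta_0$, where $R\in\mathbb R^{P\times p}$ has independent standard Gaussian entries and $\beta_0$ is fixed. The representation is a nonlinear map $\alpha=F(\beta)\in\mathbb R^r$ with Jacobian $K(\beta)$, and the training loss is $f=L\circ F$. Our proofs never use this relation between $f$ and $F$, so $F$ may be any quantity one wishes to track.

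We write $\|\cdot\|$ for Euclidean and operator norms, and $\Delta$ for the coordinatewise Laplacian. We assume that $\nabla f$ and $K$ are locally Lipschitz. We also assume that, for some $l,h,\lambda>0$, $\kappa\in[0,h]$ and $d\ge1$, almost every $\beta$ satisfies
$$\|\nabla f\|\le l,\quad -\kappa I\preceq\nabla^2f\preceq hI,\quad \|\nabla^2f\|_F\le h\sqrt d,\quad|\Delta f|\le hd,\tag{2}$$
$$\|K\|\le\lambda,\qquad\|K\|_F\le\lambda\sqrt d,\qquad\|\Delta F\|\le\lambda hd/l.\tag{3}$$

**Why these assumptions?** They place no restriction on eigenvectors and require no third derivatives. The last two conditions in (2) are weaker than the nuclear norm bound $\|\nabla^2f\|_*\le hd$. Deep networks satisfy (2)–(3) after a cutoff (Section 4).

**Relation to the fixed-projection model.** Suppose $F(\beta)=K\beta$, and that $L$ and $\nabla L$ have Lipschitz constants $l_0$ and $h_0$. Then (2)–(3) hold with $\lambda=\|K\|$, $l=\lambda l_0$, $h=\kappa=\lambda^2h_0$ and $d=\|K\|_F^2/\|K\|^2\le C_K$. The setting of (1) is therefore a special case.

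### 3.2 Main result

Train by $\dot\theta=-\eta\nabla_\theta f(R\theta+\beta_0)$ from $\theta_0=0$, and let $\alpha_t=F(R\theta_t+\beta_0)$. For $\epsilon\in(0,1)$, put
$$s=\eta h\,pt,\qquad \delta=\sqrt{\frac{d\log^3P+\log(1/\epsilon)}{p}}.$$
Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 3.1** (Scale-time equivalence with feature learning). *Assume (2)–(3) and $\delta\le c$. Define the $p$-independent trajectory*
$$A_t=F(B_t),\qquad \dot B_t=-\eta\nabla f(B_t),\qquad B_0=\beta_0.$$
*With probability at least $1-\epsilon$, simultaneously for all $t$ with $s\le c/\delta$,*
$$\|\alpha_t-A_{pt}\|\le C\,\frac{\lambda l}{h}\,\delta\,\min\big\{e^{s},\ (1+s)^3e^{\kappa s/h}\big\}.\tag{4}$$

All results of this subsection are proved in Appendix A. The reference trajectory obeys $\dot A_t=-\eta K(B_t)K(B_t)^\top\nabla L(A_t)$, so its kernel evolves. The restriction $s\le c/\delta$ costs little. Beyond it, the right side of (4) is already at least of the order of $\lambda ls/h$, the greatest distance $A$ can travel.

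**Why scale still acts like time.** The subspace model's displacement is $p^{-1}RR^\top v$, where $-v$ is its accumulated gradient. For a fixed $v$, this is approximately $v$ plus isotropic noise, which barely affects $\nabla f$ or $F$. The difficulty is that $v$ depends on $R$. We prove that every gradient in a bounded part of the subspace lies near one nonrandom set of small Gaussian width. This leaves $v$ too little freedom to exploit the noise.

**Corollary 3.2** (Two scales). *Let $p_1\le p_2\le P$ and $p_1t_1=p_2t_2$, and suppose Theorem 3.1 applies at $(p_1,t_1)$. With probability at least $1-2\epsilon$, the two models' representations differ by at most twice the right side of (4) at $(p_1,t_1)$.*

The exponential in (4) reflects the full model's own sensitivity to perturbations. It disappears if we ask only for a slightly perturbed trajectory of the full model.

**Theorem 3.3** (Backward error). *Under the hypotheses of Theorem 3.1, with probability at least $1-\epsilon$ there is a path with $V_0=\beta_0$ and $\dot V_t=-\eta(\nabla f(V_t)+E_t)$ such that, whenever $s\le c/\sqrt\delta$,*
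$$\|E_{pt}\|\le Cl\sqrt\delta\,(1+s),\qquad\|\alpha_t-F(V_{pt})\|\le C\frac{\lambda l}{h}\sqrt\delta\,(1+s).$$

**Corollary 3.4** (Minibatch SGD). *Let $f_1,\dots,f_n$ each satisfy (2), let $F$ satisfy (3), and fix a sequence of minibatches. Run SGD on $\theta$ with step $\eta\le2/(hp)$, and on the full model with step $\eta p$, using these minibatches for both. Then Theorem 3.1 holds for the two representations after $j$ steps, with $s=\eta hpj$ and with $\log(n/\epsilon)$ replacing $\log(1/\epsilon)$ in $\delta$.*

### 3.3 How sharp is the bound?

Both propositions below are proved in Appendix B.

**The rate and the exponent.** Neither can be improved, even for constant $K$.

**Proposition 3.5.** *For every integer $d$ with $2\le d\le cp$ and every $\kappa\in[0,1]$, there is a model satisfying (2)–(3) with $l=2$ and $h=\lambda=1$ such that, with probability at least $1/2$, for all $t$,*
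$$\sup_{t'\le t}\|\alpha_{t'}-A_{pt'}\|\ge c\min\Big\{1,\ \sqrt{d/p}\int_0^se^{\kappa s'}ds'\Big\}.$$

For fixed $\kappa>0$, equivalence can thus fail by $s=\frac h{2\kappa}\log(p/d)$. When $p/d$ grows as a power of $P$ and $\epsilon$ is fixed, Theorem 3.1 guarantees it up to any fixed fraction, less than one, of this time.

**The ambient dimension.** For constant $K$ the logarithms are unnecessary. Let $\delta_0=\sqrt{(d+\log(1/\epsilon))/p}\le1$. Koltchinskii & Lounici (2017) give $\|p^{-1}KRR^\top K^\top-KK^\top\|\le C\lambda^2\delta_0$ with probability at least $1-\epsilon$. Inserting this into the proof of (1) replaces its prefactor by $C\delta_0$. For a moving $K$, no dimension-free bound exists.

**Proposition 3.6.** *For every sufficiently large $p$, there is a model with $P\le e^{Cp^2}$ that satisfies (2)–(3) with $d=1$, $l=\lambda=2$ and $h=\kappa=C$, and for which $\|\alpha_t-A_{pt}\|\ge1/2$ at $\eta pt=4$ with probability at least $1/2$.*

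At fixed accuracy and training progress, the scale needed in the worst case therefore lies between the orders $d+\sqrt{\log P}$ and $d\log^3P$.

## 4 SCALE-TIME EQUIVALENCE IN DEEP NETWORKS

**Setup.** Let $\beta=(W_1,\dots,W_D)$ and $N_\beta(x)=W_D\varphi(W_{D-1}\cdots\varphi(W_1x))$, with all layer dimensions at most $m\ge2$. The loss is $f(\beta)=\frac1n\sum_iL_i(N_\beta(x_i))$, with $\|x_i\|\le1$. For some constant $M$, assume:

- $\varphi\in C^2$, $\varphi(0)=0$ and $|\varphi'|,|\varphi''|\le M$;
- $\|W_j\|\le M$ at initialization;
- each $L_i$ is nonnegative and $C^2$, with $L_i(0)\le M$ and $\|\nabla^2L_i\|\le M$.

Squared loss and cross-entropy are both allowed. Let $F(\beta)$ list the output and all hidden activations on a test input of norm at most one.

**Corollary 4.1** (proof in Appendix C). *For every $s_0>0$ there is a constant $C'$, depending only on $D,M,s_0$, with the following property. If $\delta'=\sqrt{(m\log^3m+\log(1/\epsilon))/p}\le1/C'$, then with probability at least $1-\epsilon$,*
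$$\sup_{\eta pt\le s_0}\|\alpha_t-A_{pt}\|\le C'\delta'.$$

The bound does not depend on the number of training examples. The network is not linearized, and its hidden features are reproduced along with its outputs.

## 5 DISCUSSION

**Limitations.** We have not determined the optimal power of $\log P$ or the optimal polynomial factor in $s$. The proof uses Gaussianity of $R$. Corollary 4.1 assumes activation vectors of bounded norm, so it does not give width-independent constants under mean-field scaling. Finally, scale here means subspace dimension, and we do not compare fully trained networks of different widths.

**Outlook.** Structured random projections are used in practice to avoid storing $R$. Extending the theorem to them would require a replacement for Lemmas A.2, A.3 and A.5.

## A PROOFS

**Normalization.** Replace $f$ by $\frac h{l^2}f(\beta_0+\frac lh\,\cdot)$ and $F$ by $\frac h{\lambda l}F(\beta_0+\frac lh\,\cdot)$. Then $\beta_0=0$, $l=h=\lambda=1$, and $\kappa$ becomes $\kappa/h$. Put $S=R/\sqrt p$ and $u=(h/l)\sqrt p\,\theta$. Indexed by $s$, the two flows are
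$$\dot u_s=-S^\top\nabla f(Su_s),\qquad\dot B_s=-\nabla f(B_s),\qquad u_0=0,\quad B_0=0.$$

**Standard tools.** We write $g$ for a standard Gaussian vector and $\|\cdot\|_{\psi_2}$ for the subgaussian norm. A bounded set $V$ has width $\mathrm w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$ and radius $\operatorname{rad}V=\sup_{v\in V}\|v\|$. We use the Gaussian Poincaré inequality and the following facts.

- **(T1) Concentration.** If $\Phi$ is 1-Lipschitz, then $\mathbb Ee^{\gamma(\Phi(g)-\mathbb E\Phi(g))}\le e^{\gamma^2/2}$ for all real $\gamma$.
- **(T2) Hypercontractivity** (Nelson, 1973). The operator $U_\varrho\psi(y)=\mathbb E\psi(\varrho y+\sqrt{1-\varrho^2}g)$ satisfies $\|U_\varrho\psi\|_2\le\|\psi\|_{1+\varrho^2}$ in Gaussian space.
- **(T3) Cardinality and width.** A finite set has $\mathrm w(V)\le\operatorname{rad}V\sqrt{2\log|V|}$. A $\zeta$-separated set has $\log|V|\le C\,\mathrm w(V)^2/\zeta^2$ (Sudakov).
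- **(T4) Matrix deviation** (Liaw et al., 2016, Theorem 1.4). With probability at least $1-e^{-q}$,
$$\sup_{v\in V}\big|\|S^\top v\|-\|v\|\big|\le C\big(\mathrm w(V)+\sqrt q\operatorname{rad}V\big)/\sqrt p.$$
- **(T5) Talagrand's comparison theorem** (ibid., Theorem 4.1). If $\|X_v-X_{v'}\|_{\psi_2}\le b\|v-v'\|$ on $V$, then $\sup|X_v-X_{v'}|\le Cb(\mathrm w(V)+\sqrt q\operatorname{diam}V)$ with probability at least $1-e^{-q}$.

**Isotropic noise has little effect.** Let $\mathcal P_\nu f=\mathbb Ef(\cdot+\sqrt\nu g)$. Akiyama (2026) uses a similar split into bias and variance under a nuclear norm bound.

**Lemma A.1.** *For all $x$ and all $\nu,\sigma>0$,*
$$\|\nabla f(x)-\nabla\mathcal P_\nu f(x)\|\le\sqrt{2d\nu},\qquad\mathbb E\|\nabla f(x+\sigma g)-\nabla f(x)\|^2\le3d\sigma^2,$$
$$\mathbb E\|F(x+\sigma g)-F(x)\|\le\sigma\sqrt d+\sigma^2d/2.$$

*Proof.* Since $\partial_\nu\mathcal P_\nu f=\frac12\mathcal P_\nu\Delta f$, the function $\chi=f-\mathcal P_\nu f$ satisfies $|\chi|\le d\nu/2$. Its gradient is 2-Lipschitz. A central difference of step $b$ in the direction of $\nabla\chi(x)$ gives $2b\|\nabla\chi(x)\|\le d\nu+2b^2$. Taking $b=\sqrt{d\nu/2}$ proves the first claim.

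Thus $\nabla f(x+\sigma g)$ has squared bias at most $2d\sigma^2$. By the Poincaré inequality its total variance is at most $d\sigma^2$. Likewise, $F(x+\sigma g)$ has bias at most $d\sigma^2/2$ and total variance at most $d\sigma^2$. ∎

**Covering the gradients.** The next lemma adapts the small-set argument of Kahn et al. (1988) to a kernel on gradients.

**Lemma A.2.** *Let $\sigma>0$ and $1\le n\le q/4$. There is a set $\mathcal N$ of at most $\lceil qe^{8n}\rceil$ points of the unit ball such that*
$$\Pr\big[\operatorname{dist}(\nabla f(\sigma g),\mathcal N)>6\sigma\sqrt{dq/n}\big]\le e^{-q}.$$

*Proof.* Let $\varrho=\sqrt{n/q}\le1/2$. Take a standard Gaussian $z$ independent of $g$, and put $y=\varrho z+\sqrt{1-\varrho^2}g$. Write $G(z)=\nabla f(\sigma z)$ and $G'(y)=\nabla f(\sigma y/\varrho)$. Lemma A.1 gives
$$\mathbb E\big[\|G(z)-G'(y)\|^2\mid z\big]\le b^2:=3d\sigma^2/\varrho^2.$$
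The kernel $k(a,a')=e^{-n\|a-a'\|^2/b^2}$ equals $\int\phi(x-a)\phi(x-a')\,dx$ for a positive Gaussian function $\phi$ with $\int\phi^2=1$.

Let $\Omega$ be any set of Gaussian measure $\mu\ge e^{-q}$, and put $\psi_x(z)=\mathbf 1_\Omega(z)\phi(x-G(z))$. Jensen's inequality given $z$, followed by Cauchy–Schwarz, yields
$$\mu e^{-n}\le\mathbb E\big[\mathbf 1_\Omega(z)k(G(z),G'(y))\big]=\int\mathbb E\big[U_\varrho\psi_x(y)\,\phi(x-G'(y))\big]dx\le\Big(\int\|U_\varrho\psi_x\|_2^2\,dx\Big)^{1/2}.$$
Put $\vartheta=2\varrho^2/(1+\varrho^2)\le2/5$. By (T2) and interpolation, $\|U_\varrho\psi_x\|_2\le\|\psi_x\|_1^{1-\vartheta}\|\psi_x\|_2^{\vartheta}$.

We have $\int\|\psi_x\|_2^2dx=\mu$ and $\int\|\psi_x\|_1^2dx=\mu^2\bar k$. Here $\bar k=\mathbb Ek(G(z_1),G(z_2))$ for independent Gaussians $z_1,z_2$ conditioned to lie in $\Omega$. Hölder's inequality in $x$ therefore gives
$$\mu^2e^{-2n}\le(\mu^2\bar k)^{1-\vartheta}\mu^{\vartheta}.$$
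Since $\mu^\vartheta\ge e^{-2n}$, we get $\bar k^{1-\vartheta}\ge e^{-4n}$, so $\bar k\ge e^{-7n}$. Hence
$$\Pr\big[\|G(z_1)-G(z_2)\|\le3b\big]\ge e^{-7n}-e^{-9n}\ge e^{-8n}.$$
So some ball of radius $3b$, centered at a value of $G$, captures a fraction at least $e^{-8n}$ of $\Omega$.

Start from $\Omega=\mathbb R^P$ and repeatedly remove the captured part. After at most $\lceil qe^{8n}\rceil$ steps, the remaining measure is at most $e^{-q}$. Finally, $3b\le6\sigma\sqrt{dq/n}$. ∎

**Controlling the projected remainder.** The matrix $S^\top$ has norm of order $\sqrt{P/p}$, so it could amplify the covering error. We rule this out by applying the Maurey–Pisier rotation argument (Pisier, 1986) at each smoothing scale.

**Lemma A.3.** *Fix $a\in\mathbb R^P$, a unit vector $e\in\mathbb R^p$, a vector $u$ with $0<\|u\|\le\sigma\sqrt p$, and $q\ge1$. With probability at least $1-Ce^{-q}$, the inequality $\|\nabla f(Su)-a\|\le12\sigma\sqrt d$ implies*
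$$\langle Se,\nabla f(Su)-a\rangle\le\frac{C\sigma}{\sqrt p}\big(d+\sqrt{dq}\log P\big).$$

*Proof.* Subtracting a linear function from $f$ preserves the Hessian bounds and Lemma A.1, so take $a=0$. Let $\sigma_0=\|u\|/\sqrt p$. Let $S'$ be an independent copy of $S$, with expectation $\mathbb E'$.

For $0<b\le1$ and $\chi$ with Lipschitz gradient, Gaussian integration by parts in $S'$ gives
$$\langle Se,\nabla\mathcal P_{b^2\sigma_0^2}\chi(Su)\rangle=X+\frac{\langle u,e\rangle}{p}\,\Delta\mathcal P_{b^2\sigma_0^2}\chi(Su),\tag{5}$$
where $X=\mathbb E'\langle(S-S'/b)e,\nabla\chi((S+bS')u)\rangle$. The matrices $S-S'/b$ and $S+bS'$ are independent, and the entries of the first have variance at most $2/(b^2p)$. Conditioning on the second and applying Jensen's inequality to $\mathbb E'$, we obtain for every real $\gamma$
$$\mathbb E\exp\Big(\gamma X-\frac{\gamma^2}{b^2p}\,\mathbb E'\|\nabla\chi((S+bS')u)\|^2\Big)\le1.\tag{6}$$

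With $\nu_j=2^{-j}\sigma_0^2$ and $J=\lceil\log_2P\rceil$, decompose
$$f=\mathcal P_{\nu_0}f+\sum_{j=1}^J\mathcal P_{\nu_j}(f-\mathcal P_{\nu_j}f)+(f-\mathcal P_{\nu_J}f).$$
Apply (5) to the first $J+1$ terms with $b^2=2^{-j}$, obtaining variables $X_0,\dots,X_J$. There are four contributions.

- The Laplacian terms sum to $\langle u,e\rangle\,\mathcal P_{\nu_J}\Delta f(Su)/p\le\sigma d/\sqrt p$.
- For $j\ge1$, Lemma A.1 gives $\|\nabla\chi\|^2\le2db^2\sigma^2$. Then (6) gives $\|X_j\|_{\psi_2}\le C\sigma\sqrt{d/p}$.
- The last term of the decomposition contributes at most $\|Se\|\sigma\sqrt{2d/P}$, whose $\psi_2$ norm is also at most $C\sigma\sqrt{d/p}$.
- If $\|\nabla f(Su)\|\le12\sigma\sqrt d$, then $\mathbb E'\|\nabla f((S+S')u)\|^2\le Cd\sigma^2$ by Lemma A.1. Apply Markov's inequality to (6) with $\gamma=\sqrt{pq/d}/\sigma$. Outside an event of probability $e^{-q}$, the hypothesis then implies $X_0\le C\sigma\sqrt{dq/p}$.

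Summing, with the triangle inequality for the $\psi_2$ norm, proves the lemma. ∎

**A nonrandom set of gradients.** We combine the last two lemmas.

**Lemma A.4.** *Let $\rho\ge1$ and $\delta\le1$. There is a nonrandom finite subset $T$ of the unit ball, with $\mathrm w(T)\le C\rho\delta\sqrt p$, for which the following holds with probability at least $1-Ce^{-p}$. For every $\|u\|\le\rho$, some $a\in T$ satisfies*
$$\|\nabla f(Su)-a\|+\|S^\top(\nabla f(Su)-a)\|\le C\rho\delta.$$

*Proof.* Take a $\rho P^{-2}$-net $\mathcal U$ of the ball, with $|\mathcal U|\le e^{Cp\log P}$, whose points are nonzero and have at most $2P^2$ distinct norms. Choose $q=4^{J+1}\le Cp\log P$ so that $(J+1)|\mathcal U|e^{-q}\le e^{-p}$. Then $J\le C\log P$.

Put $\sigma=\rho/\sqrt p$ and $\zeta_j=6\sigma\sqrt{dq}\,2^{-j}$, so that $\zeta_J=12\sigma\sqrt d$. For $0\le j\le J$, apply Lemma A.2 with $n=4^j$ to each standard deviation $\|u\|/\sqrt p$, $u\in\mathcal U$. Let $\mathcal N_j$ be the union of the resulting sets. Then $\log|\mathcal N_j|\le C(4^j+\log P)$.

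Let $T^*$ be the set of points within $\zeta_j$ of $\mathcal N_j$ for every $j$. With probability at least $1-e^{-p}$, it contains $\nabla f(Su)$ for all $u\in\mathcal U$. Let $\pi_j$ be a nearest-point map to $\mathcal N_j$, and set $T=\pi_J(T^*)$.

On $T^*$, the difference $\pi_j-\pi_{j-1}$ has norm at most $3\zeta_j$ and takes at most $|\mathcal N_j||\mathcal N_{j-1}|$ values. By (T3),
$$\mathrm w(T)\le C\sqrt{\log P}+C\sum_{j=1}^J\zeta_j\big(2^j+\sqrt{\log P}\big)\le C\rho\sqrt d\log^{3/2}P.$$

Next apply Lemma A.3 to all $u\in\mathcal U$, all $a\in T$, and all $e$ in a $\frac12$-net of the unit sphere. There are at most $e^{Cp\log P}$ triples, so a tail parameter of order $p\log P$ gives total failure probability at most $Ce^{-p}$. For $a=\pi_J(\nabla f(Su))$, we obtain $\|\nabla f(Su)-a\|\le12\rho\sqrt{d/p}$ and
$$\|S^\top(\nabla f(Su)-a)\|\le C\rho\big(d/p+\sqrt{d/p}\log^{3/2}P\big)\le C\rho\delta.$$
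Finally, (T4) gives $\|S\|^2\le CP/p$ with probability at least $1-e^{-p}$. Passing from the net to the ball therefore costs at most $C\rho/(pP)$. ∎

**The excess displacement behaves like noise.** For a map $H$ from $\mathbb R^P$ to a normed space, define
$$\omega_H(\sigma)=\sup_{x,\ 0\le\sigma'\le\sigma}\mathbb E\|H(x+\sigma'g)-H(x)\|.$$

**Lemma A.5.** *Let $H$ be 1-Lipschitz and $q\ge1$. Let $V\ni0$ be a nonrandom set with $\operatorname{rad}V\le\rho$, and let $\zeta>0$ satisfy $\mathrm w(V)/\sqrt p\le\zeta\le\rho$. With probability at least $1-e^{-q}-2e^{-p}$, all $v\in V$ and all $u$ with $\|u-S^\top v\|\le\zeta$ satisfy*
$$\|H(Su-v)-H(0)\|\le C\big(\zeta+\rho\sqrt{q/p}+\omega_H(C\rho/\sqrt p)\big).$$

*Proof.* Write $\Phi=\|H(\cdot)-H(0)\|$.

*Reduction to a net.* Let $V_0\ni0$ be a maximal $\zeta$-separated subset of $V$. By (T3), $|V_0|\le e^{Cp}$. The differences between points of $V$ and their nearest points in $V_0$ form a set of radius at most $\zeta$ and width at most $2\mathrm w(V)$. By (T4), with probability at least $1-e^{-p}$, $S^\top$ maps this set into a ball of radius $C\zeta$. It therefore suffices to treat $v\in V_0$ and $u=S^\top v+y$ with $\|y\|\le C_0\zeta$.

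For each pair of points of $V_0$, fix a rank-two orthogonal projection $\Pi$ whose range contains both. By (T4) and a union bound, the event $\mathcal E$ that $\|\Pi S\|\le C_1$ for all pairs has probability at least $1-e^{-p}$.

*Padding to a sphere.* Let $\bar\rho=2(C_0+C_1)\rho$ and $\sigma=\bar\rho/\sqrt p$. On $\mathcal E$ we have $\|u\|\le\bar\rho/2$. With $g$ independent of $S$, define
$$\hat S=[\,S,\ g/\sqrt p\,],\qquad\hat u=\big(u,\sqrt{\bar\rho^2-\|u\|^2}\big).$$
Set $X_{v,y}=\Phi(\hat S\hat u-v)$ on $\mathcal E$, and $X_{v,y}=0$ elsewhere.

*Increments.* Fix $(v,y)$ and $(v',y')$ at distance $b$, and let $\Pi$ be the projection of the pair. It suffices to bound the increment on the larger event $\{\|\Pi S\|\le C_1\}$, where $\hat u,\hat u'$ are defined and $\|\hat u-\hat u'\|\le Cb$. Write $\hat S\hat u-v=z+(I-\Pi)\hat S\hat u$, where
$$z=(\Pi SS^\top\Pi-\Pi)v+\Pi Sy+\hat u_{p+1}\Pi g/\sqrt p.$$
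Define $z'$ likewise. On this event, each of the three terms of $z-z'$ has length with $\psi_2$ norm at most $Cb/\sqrt p$. For the first term, use (T4) and
$$\|\Pi SS^\top\Pi-\Pi\|\le(C_1+1)\sup_{e=\Pi e,\ \|e\|=1}\big|\|S^\top e\|-1\big|.$$
The other two are bounded by lengths of two-dimensional Gaussian vectors.

For the remaining part we use the symmetry argument of Schechtman (2006). Condition on $\Pi\hat S$. This fixes the event and $z,\hat u,\hat u'$, and is independent of $(I-\Pi)\hat S$. Since $\|\hat u\|=\|\hat u'\|$, the Gaussian vectors $g_\pm=(I-\Pi)\hat S(\hat u\pm\hat u')/2$ are independent. Given $g_+$, the difference
$$\Phi(z+g_++g_-)-\Phi(z+g_+-g_-)$$
is an odd 2-Lipschitz function of $g_-$. By (T1), its $\psi_2$ norm is at most $Cb/\sqrt p$. Altogether, $\|X_{v,y}-X_{v',y'}\|_{\psi_2}\le Cb/\sqrt p$.

*Removing the padding.* The index set has width at most $C\zeta\sqrt p$ and diameter at most $C\rho$. Also $X_{0,0}\le\Phi(\sigma g)$. By (T1) and (T5), $Z=\sup X_{v,y}$ satisfies
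$$\|Z\|_{L^q}\le\omega_H(\sigma)+C\big(\zeta+\rho\sqrt{q/p}\big).$$
On $\mathcal E$, every index satisfies $\Phi(Su-v)\le\mathbb E_gZ+\omega_H(\sigma)$. By Jensen's and Markov's inequalities, $\mathbb E_gZ\le3\|Z\|_{L^q}$ with probability at least $1-e^{-q}$. ∎

**Proof of Theorem 3.1.** Define
$$v_s=-\int_0^s\nabla f(Su_{s'})\,ds',\qquad\xi_s=Su_s-v_s.$$
Then $u_s=S^\top v_s$. Put $q=\log(1/\epsilon)+C\log P$, so that $\sqrt{q/p}\le C\delta\le1$.

For each integer $1\le k\le\lceil c/\delta\rceil$, let $T_k$ be given by Lemma A.4 with $\rho=3k$. That lemma and (T4) give, for small $c$,
$$\|S^\top\nabla f(Su)\|\le1+Ck\delta\le2\qquad\text{whenever }\|u\|\le3k.$$
By continuity, $\|u_s\|\le2s$ for $s\le k$.

Now replace each gradient in the integral defining $v_s$ by its approximation in $T_k$. For $s\le k$, this produces a point $\bar v_s$ of the nonrandom set $\mathcal V_k=-k\operatorname{conv}(T_k\cup\{0\})$. With $\zeta=Ck^2\delta$, which is at most $k$ for small $c$, we have
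$$\|v_s-\bar v_s\|\le\zeta,\qquad\|u_s-S^\top\bar v_s\|\le\zeta,\qquad\mathrm w(\mathcal V_k)\le\zeta\sqrt p.$$
For any fixed 1-Lipschitz $H$, Lemma A.5 therefore gives
$$\sup_{s\le k}\|H(\xi_s)-H(0)\|\le C\big(k^2\delta+\omega_H(Ck/\sqrt p)\big).\tag{7}$$

Apply (7) to $H=\nabla f(B_{j\delta}+\cdot)$ and $H=F(B_{j\delta}+\cdot)$ for all integers $0\le j\le k/\delta$. Lemma A.1 bounds the $\omega_H$ term by $Ck\delta$. Over all $k$ we have used $O(\delta^{-3})=O(P^2)$ events, each failing with probability at most $Ce^{-q}$. So all of them hold with probability at least $1-\epsilon$.

The path $B$ has speed at most one, so passing from the grid to all times costs at most $2\delta$. Taking $k=\max\{1,\lceil s\rceil\}$, we obtain
$$\|\nabla f(B_s+\xi_s)-\nabla f(B_s)\|+\|F(B_s+\xi_s)-F(B_s)\|\le C\delta(1+s)^2.\tag{8}$$

Let $e_s=v_s-B_s$, so that $Su_s=B_s+\xi_s+e_s$. Then
$$\dot e=-\big[\nabla f(B+\xi+e)-\nabla f(B+\xi)\big]-\big[\nabla f(B+\xi)-\nabla f(B)\big].$$
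The bound $\nabla^2f\succeq-\kappa I$ and (8) give $\langle e,\dot e\rangle\le\kappa\|e\|^2+C\delta(1+s)^2\|e\|$. By Grönwall's inequality and (8),
$$\|F(Su_s)-F(B_s)\|\le C\delta\Big[(1+s)^2+\int_0^s(1+s')^2e^{\kappa(s-s')}ds'\Big].\tag{9}$$
The bracket is at most $(1+s)^3e^{\kappa s}$. Since $\kappa\le1$, it is also at most $7e^s$. Undoing the normalization gives (4). ∎

**Proof of Corollary 3.2.** The quantity $\delta$ decreases with $p$, so the theorem applies to both models. They share the reference point $A_{p_1t_1}$. Use a union bound and the triangle inequality. ∎

**Proof of Theorem 3.3.** Let $G$ be $\nabla f$ or $F$, and let $H(x)=(G(b+x))_{\|b\|\le k}$, with the supremum norm. This map is 1-Lipschitz. We bound $\omega_H$ by a PAC-Bayesian change of measure (Catoni, 2007).

Fix $x$ and put $\Theta(b,g)=\|G(x+b+\sigma g)-G(x+b)\|$. Let $g'$ be an independent Gaussian, with expectation $\mathbb E'$. For any $\sigma_1>0$,
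$$\Theta(b,g)\le\mathbb E'\Theta(b+\sigma_1g',g)+2\omega_G(\sigma_1).$$
The relative entropy of $b+\sigma_1g'$ with respect to $\sigma_1g'$ is at most $k^2/(2\sigma_1^2)$. For $\gamma>0$, the Donsker–Varadhan inequality thus gives
$$\gamma\,\mathbb E'\Theta(b+\sigma_1g',g)\le\frac{k^2}{2\sigma_1^2}+\log\mathbb E'e^{\gamma\Theta(\sigma_1g',g)}.$$
By Jensen's inequality and (T1), the last term has mean at most $\gamma\omega_G(\sigma)+\gamma^2\sigma^2/2$. Taking the supremum over $b$ and optimizing $\gamma$ yields
$$\omega_H(\sigma)\le2\omega_G(\sigma_1)+\omega_G(\sigma)+k\sigma/\sigma_1.$$

With $\sigma=Ck/\sqrt p$ and $\sigma_1=k\sqrt{\delta/d}$, Lemma A.1 bounds this by $Ck\sqrt\delta$ for $k\le\lceil c/\sqrt\delta\rceil$. Apply (7) for these $k$ and take $b=v_s$, which is allowed because $\|v_s\|\le s$. This gives $\|G(Su_s)-G(v_s)\|\le C\sqrt\delta(1+s)$. Since $\dot v_s=-\nabla f(Su_s)$, the path $v$, in the original units, has the required properties. ∎

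**Proof of Corollary 3.4.** The normalized step is $\gamma=\eta hp\le2$. Apply Lemma A.4 to each $f_i$, and let $T_k$ be the convex hull of the union of the resulting sets. By (T1), this adds at most $\sqrt{2\log n}$ to the width. The new $\delta$ absorbs both this term and the union bound over $i$. Every minibatch gradient now has an approximation in $T_k$.

The proof of (8) applies with sums in place of integrals. The bound $\|u_j\|\le2\gamma j$ follows by induction. The reference iterates with $\gamma j\le k$ lie on a path of length at most $k$, which has a $\delta$-net of at most $k/\delta+1$ points.

Each map $x\mapsto x-\gamma\nabla f_{\rm batch}(x)$ is $(1+\gamma\kappa)$-Lipschitz. Hence
$$\|e_{j+1}\|\le(1+\gamma\kappa)\|e_j\|+C\gamma\delta(1+\gamma j)^2.$$
Iterating gives (9) with $s=\gamma j$. ∎

## B PROOFS OF THE LOWER BOUNDS

In this appendix $\beta_0=0$, $u=\sqrt p\,\theta$, and time is measured by $\eta pt$.

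**Proof of Proposition 3.5.** Let $F(\beta)=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ be the first $d$ coordinates. Put $f=-x-\kappa\phi(y)$, where $\phi(y)=\|y\|^2/2$ for $\|y\|\le1$ and $\phi(y)=\|y\|-1/2$ otherwise. Conditions (2)–(3) hold, and the reference flow has $y=0$.

Let $W=SS^\top$. Until $\|y\|$ reaches one, the subspace flow satisfies $\dot y=W_{yx}+\kappa W_{yy}y$, so
$$y_s=\int_0^se^{\kappa s'W_{yy}}ds'\;W_{yx}.$$
Given the first row $S_x$, the vector $W_{yx}$ is Gaussian with covariance $\|S_x\|^2I/p$. Together with (T4), this shows that with probability at least $1/2$, both $\|W_{yx}\|\ge c\sqrt{d/p}$ and $W_{yy}\succeq(1-C\sqrt{d/p})I$. On this event,
$$\sup_{s'\le s}\|y_{s'}\|\ge\min\Big\{1,\ c\sqrt{d/p}\int_0^se^{\kappa s'(1-C\sqrt{d/p})}ds'\Big\}.$$
If $\kappa s\le\log(p/d)$, the correction in the exponent costs only a constant factor. At $\kappa s=\log(p/d)$ the right side is already bounded below by a constant, which covers all later times. ∎

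**Proof of Proposition 3.6.** We add many thin shells to a linear loss. The full model never meets them, but they obstruct the subspace model.

*Construction.* Set
$$M=12p,\quad n=M^2,\quad\ell=e^{-3n},\quad m=\lceil\ell^{-4}\rceil,\quad N=\lfloor1/(5p\ell^2)\rfloor.$$
The coordinates are $x\in\mathbb R$, $y\in\mathbb R^m$, and blocks $z^0,\dots,z^{N-1}\in\mathbb R^n$. Thus $P\le e^{Cp^2}$. Define
$$\tau_b=\frac{\|y\|^2/m-1/p}{\ell^2}-5b,\qquad Y_b=\frac1M\sum_{i=1}^n\cos(z_i^b/\ell),\qquad Q_b=Y_be^{\tau_b/2}.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,5)$ and equals one near $[1,4]$. Put
$$F=f=-x+\ell^2\sum_{b=0}^{N-1}\chi(\tau_b)\sin Q_b.$$

*Regularity.* The summands have disjoint supports, on which $\|y\|^2\le m$. There, dropping the index $b$,
$$\|\nabla\tau\|\le2,\quad\|\nabla^2\tau\|_F\le2,\quad\Delta\tau=2\ell^{-2},$$
$$|Y|\le M,\quad\|\nabla Y\|\le\ell^{-1},\quad\|\nabla^2Y\|_F\le\ell^{-2},\quad\Delta Y=-\ell^{-2}Y.$$
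The functions $Y$ and $\tau$ use different coordinates, so the two large terms of $\Delta Q$ cancel and $\Delta Q=Q\|\nabla\tau\|^2/4$. Since $M\le\ell^{-1}$, we get $\|\nabla Q\|\le C\ell^{-1}$ and $\|\nabla^2Q\|_F+|\Delta Q|\le C\ell^{-2}$. The product rule gives $\|\nabla f\|\le2$ and $\|\nabla^2f\|_F+|\Delta f|\le C$. Hence (2)–(3) hold with $d=1$.

*The two flows.* The reference flow keeps $y=0$, and has $f=-4$ at time 4.

For the subspace flow, let $a$ be the row of $S$ belonging to $x$, and let $\Sigma=pS_y^\top S_y/m$. For large $p$, with probability at least $3/4$, we have $\|a\|\le2$ and $0.9I\preceq\Sigma\preceq1.1I$. Condition on such $a$ and $S_y$.

For $0\le b\le N$, let $s_b$ be the first time that $\tau_b=0$. Up to time $s_N$ we have $u^\top\Sigma u\le2$, so $\|u\|\le3/2$ and $f\ge-3-\ell^2$. It therefore suffices to show that $\Pr[s_N\le4]\to0$. By the identity $\frac{d}{ds}f(Su)=-\|\dot u\|^2$ and Cauchy–Schwarz, the path of $u$ up to time $\min\{4,s_N\}$ has length at most 4.

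*Closed shells.* Call shell $b$ *closed* if $s_b\le4$ and every row $S_i$ of block $b$ satisfies
$$\|S_i\|\le2,\qquad\langle S_i,u_{s_b}\rangle/\ell\in[-\tfrac12,\tfrac12]+2\pi\mathbb Z.$$
The path up to $s_b$ does not depend on these rows. Given that path, the phases are independent Gaussians with standard deviation at least $0.9/(\ell\sqrt p)$. So each row qualifies with probability $1/(2\pi)-o(1)\ge1/8$. Hence each shell is closed with probability at least $8^{-n}\Pr[s_N\le4]$.

We claim that crossing a closed shell, from $s_b$ to $s_{b+1}$, takes path length at least $\ell/4$. Otherwise all phases stay in $[-1,1]+2\pi\mathbb Z$, and $Y_b\in[M/2,M]$ throughout. Choose a time interval in which $\tau_b$ goes from 1 to 4 while staying in $[1,4]$. On it, $Q_b$ rises from below $2M$ to above $3M$. So at some moment $Q_b\in2\pi\mathbb Z$ and $\dot Q_b\ge0$.

At that moment $\dot u=a-\ell^2\nabla_uQ_b$. We also have $\|\nabla_u\tau_b\|=2\|\Sigma u\|/(p\ell^2)\ge1/(p\ell^2)$ and $\|\nabla_uY_b\|\le2M/\ell$. Therefore
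$$\ell^2\|\nabla_uQ_b\|\ge\frac M{4p}-2M\ell>2\ge\|a\|.$$
This forces $\dot Q_b<0$, a contradiction.

*Counting.* By the length bound, at most $16/\ell+1$ shells are closed. Taking expectations gives $N8^{-n}\Pr[s_N\le4]\le17/\ell$. Thus $\Pr[s_N\le4]\le Cp\,\ell\,8^n\to0$. ∎

## C PROOF FOR DEEP NETWORKS

Constants in this appendix may depend on $D,M,s_0$. Let $\|\beta\|_\circ=\max_j\|W_j\|$. This norm is dominated by the Euclidean norm of $\beta$, and $\mathbb E\|g\|_\circ^2\le Cm$.

**Local bounds.** Work on a set $\{\|\beta\|_\circ\le C\}$. Induction over layers, using $\|y\odot y'\|\le\|y\|\|y'\|$ for entrywise products, shows that both $G=f$ and $G=F$ satisfy
$$\|G\|\le C,\qquad\|\partial_aG\|\le C\|a\|_\circ,\qquad\|\partial_a\partial_bG\|\le C\|a\|_\circ\|b\|_\circ.$$
This bounds the operator norms in (2)–(3) by $C$. Gaussian directions give the remaining bounds:
$$\|K\|_F^2=\mathbb E\|Kg\|^2\le Cm,\qquad\|\nabla^2f\|_F^2=\mathbb E\|\nabla^2f\,g\|^2\le Cm,\qquad\|\Delta G\|=\|\mathbb E\,\partial_g^2G\|\le Cm.$$

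**A cutoff of effective rank $m$.** Define
$$\Psi_0(\beta)=\min_{\beta'}\big\{\|\beta'\|_\circ+\tfrac12\|\beta-\beta'\|^2\big\},\qquad\Psi=\mathcal P_{1/m}\Psi_0.$$
Both functions are convex, are 1-Lipschitz for $\|\cdot\|_\circ$, and have 1-Lipschitz gradient. Both differ from $\|\cdot\|_\circ$ by at most $C$. Since $0\preceq\nabla^2\Psi\preceq I$, integration by parts gives
$$\|\nabla^2\Psi\|_F^2\le\Delta\Psi=\sqrt m\,\mathbb E\langle g,\nabla\Psi_0(\beta+g/\sqrt m)\rangle\le\sqrt m\,\mathbb E\|g\|_\circ\le Cm.$$

Let $b_0=\Psi(\beta_0)+\sqrt{s_0f(\beta_0)}\le C$. Take a smooth cutoff $\chi\ge0$ that equals one on $(-\infty,b_0+2]$ and vanishes beyond $b_0+3$. By the product rule,
$$\tilde f=\chi(\Psi)f,\qquad\tilde F=(\chi(\Psi)F,\ \Psi)$$
satisfy (2)–(3) globally, with $d=m$ and $l=h=\kappa=\lambda=C$.

**Conclusion.** Since $\tilde f\ge0$, its full gradient flow moves at most $\sqrt{s_0f(\beta_0)}$ while $\eta pt\le s_0$. So $\Psi\le b_0$ along that flow.

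Apply Theorem 3.1 to $(\tilde f,\tilde F)$, noting that $P\le Dm^2$. The error is at most $C\delta'$, which is at most one when $C'$ is large. Because $\Psi$ is a coordinate of $\tilde F$, the subspace flow has $\Psi\le b_0+1$. Neither flow reaches the cutoff, so by uniqueness both coincide with the flows of the original network. This proves Corollary 4.1. ∎
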